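\documentclass[aps,pre,amsmath,amsfonts,amssymb,nofootinbib]{revtex4}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\E{\mathbb{E}}
\def\X{{\cal X}}
\def\M{{\cal M}}
\def\s{\sigma}
\def\t{\tau}
\def\ve{\varepsilon}
\def\dd{{\rm d}}

\begin{document}

\title{On the relative entropy of belief propagation guided decimation and the failure of the $e\,2^k/k$ prediction for condensation in decimated random $k$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ricci-Tersenghi and Semerjian conjectured that belief propagation (BP) guided decimation stops working when the partially decimated formulas acquire a condensed regime. For random $k$-SAT with large $k$ they predicted that this happens at clause density $(e+o(1))2^k/k$, together with an avalanche of unit clause propagation. We prove the conjecture in the sense of sampling within relative entropy $o(N)$, and we disprove the prediction. The first result assumes that the undecimated ensemble is replica symmetric and that BP is started from the messages of the undecimated formula. It expresses the limiting relative entropy per variable as the sum of the jumps of the Bethe entropy along the decimation. The second result gives a constant $c_0>e$ such that, for all large $k$ and densities up to $c_02^k/k$, the cavity equations of decimated $k$-SAT have a unique solution at every stage. In that range the algorithm samples within relative entropy $o(N)$ and finds a solution with probability $e^{-o(N)}$, even at densities where the avalanche occurs. We do not prove that this probability stays bounded away from zero.
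\end{abstract}

\maketitle

\section{Introduction}

One can sample a solution of a constraint satisfaction problem (CSP) by fixing the variables one after the other, each according to its marginal given the earlier choices. Belief propagation guided decimation~\cite{allerton,RTS} replaces these intractable marginals by their BP estimates. The same scheme is now studied as a model of autoregressive and masked diffusion sampling~\cite{GDKZ,BGKM,HLM1}. The basic question is up to which clause density $\alpha$ it works on a random formula with $N$ variables.

Ricci-Tersenghi and Semerjian~\cite{RTS} approached this question through the formula in which a fraction $\theta$ of the variables is pinned to a uniformly random solution. Their cavity computation found two thresholds. Above $\alpha'_*$ the fraction $\phi(\theta)$ of variables that are pinned or implied by unit clause propagation has a jump, which is an avalanche of implications. Above $\alpha_*$ the pinned formula is clustered, and then condensed, for some values of $\theta$. The two thresholds coincide for XORSAT. For $4$-SAT they are $8.05$ and $9.05$, and in simulations the algorithm survived the avalanche and stopped near $\alpha_*$. That paper conjectures that the algorithmic threshold of a generic CSP is the onset of the condensed regime. It also predicts that the gap between the two thresholds of $k$-SAT is a small $k$ effect, so that $\alpha_*\sim\alpha'_*\sim e\,2^k/k$.

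Several parts of this picture have since been proved. Coja-Oghlan~\cite{CO} showed that the algorithm, with BP started from uniform messages, has exponentially small success probability on $k$-SAT above a large constant times $2^k/k$. The geometry of the decimated formulas was studied in~\cite{COPP}. The XORSAT predictions were confirmed in~\cite{xor}; there BP reduces to unit clause propagation. Closest to the present work, Huang, Li and Montanari~\cite{HLM1,HLM2} treat pairwise models with uniform marginals under a second moment condition. They prove that non-reconstruction for all $\theta$ implies sampling within relative entropy $o(N)$, and they obtain a converse for soft interactions of antiferromagnetic type. These hypotheses exclude $k$-SAT. Other algorithms sample $k$-SAT solutions at higher densities~\cite{GSZ}, but they do not locate the threshold of decimation.

We prove two theorems. The first applies to hard constraints of any arity, with non-uniform marginals and no convexity hypothesis. It assumes replica symmetry of the undecimated formula only, and BP is started from the messages of that formula. It computes the limiting relative entropy between the uniform measure and the output of the algorithm, and shows that it vanishes exactly when there is no condensed regime. This is the conjecture of~\cite{RTS}, with success understood as sampling within relative entropy $o(N)$.

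The second theorem concerns $k$-SAT with large $k$. It shows that $\alpha_*\ge c_02^k/k$ for an absolute constant $c_0>e$, while $\alpha'_*\le(e+o(1))2^k/k$. The prediction for $\alpha_*$ is therefore false. There is a window of densities, of fixed relative width, in which the avalanche occurs and the algorithm still samples in the above sense. The prediction rested on neglecting all messages that do not force a variable. At the relevant stage $1-\theta$ is of order $1/k$, and a typical variable lies in a number of order one of residual clauses of length two. The soft messages are then of order one. We show that they make the cavity equations strictly more stable than unit clause propagation is at its critical point.

The first proof follows the idea of the area theorem and the Maxwell construction in coding theory~\cite{Maxwell,GAT}. It uses the monotonicity of the Bethe functional under degradation, as~\cite{KYMP} does for binary codes. What we add is an exact formula that needs no smoothness of the curve of fixed points. The second proof shares with~\cite{ACGP,HLM2} the strategy of contracting the difference between two ordered fixed points. Its main ingredient is a sharp inequality for the linearized equations.

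Section~\ref{sec_def} defines the model and the algorithm and states the theorems. Section~\ref{sec_gen} proves the general result and Sec.~\ref{sec_sat} treats $k$-SAT. Section~\ref{sec_conclu} lists what remains open. An algebraic inequality is proved in the Appendix.

\section{The decimation process and its BP implementation}
\label{sec_def}

\subsection{Random CSPs and replica symmetry}

Fix a finite alphabet $\X$, an integer $k\ge2$, and a probability law on constraints $\psi:\X^k\to\{0,1\}$ that is invariant under permutations of the arguments. We assume that each constraint can be satisfied whatever value is given to any one of its arguments. The formula $F$ has $\lfloor\alpha N\rfloor$ independent constraints, each on a uniformly random $k$-tuple of distinct variables. It has $Z$ solutions, and $\mu_F$ is the uniform measure on them. Its local limit is the random tree in which each variable has Poisson$(\alpha k)$ child constraints, each with $k-1$ child variables.

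For probability vectors $L_1,\dots,L_k$ on $\X$, called inputs, put
\begin{equation}
z(L_1,\dots,L_k)=\sum_{\s_1,\dots,\s_k}\psi(\s_1,\dots,\s_k)\prod_{i=1}^kL_i(\s_i),\qquad u(\s)=z(\delta_\s,L_2,\dots,L_k).
\end{equation}
For a Poisson$(\alpha k)$ family of independent constraints $a$, each with its own $k-1$ inputs, put
\begin{equation}
A(\s)=\prod_au_a(\s),\qquad |A|=\sum_\s A(\s).
\end{equation}
The BP update maps these inputs to $A/|A|$.

Let $\eta^{(r)}$ be the result of $r$ BP iterations at the root of the tree, started from uniform messages. Replica symmetry (RS) means the following two conditions.

\begin{itemize}
\item[(RS1)] There is a positive random probability vector $\eta$ with $\E\|\ln\eta^{(r)}-\ln\eta\|_\infty\to0$.
\end{itemize}

Each variable $j$ then carries the message $\eta_j$ of its subtree. These messages define the broadcast measure on the tree: on the first $\ell$ generations it gives each solution a weight $\prod_j\eta_j(\s_j)$, where $j$ runs over generation $\ell$. We write $\bar A$ and $\bar z$ for $A$ and $z$ computed from independent copies of $\eta$. The Bethe entropy is $s=\E\ln|\bar A|-\alpha(k-1)\E\ln\bar z$.

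\begin{itemize}
\item[(RS2)] $N^{-1}\ln Z\to s$ in probability. The formula, rooted at a uniform variable and marked by a solution $\t\sim\mu_F$, converges locally in law to the tree marked by the broadcast measure.
\end{itemize}

In particular $F$ is satisfiable with high probability, and we condition on this event.

\subsection{The algorithm}

The algorithm has two integer parameters $r$ and $\ell$. It first runs $r$ parallel BP iterations on $F$ from uniform messages and stores the result. It then visits the variables in the order of independent uniform labels $t_i\in[0,1]$. At each step it starts from the stored messages and runs $\ell$ parallel iterations in which every assigned variable sends the point mass at its value. It draws the current variable $i$ from the resulting BP marginal $b_i$, and stops if a normalization vanishes. This is the initial condition $I_0$ of~\cite{RTS}. For colouring, NAE-SAT and XORSAT the stored messages are uniform.

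Let $Q$ be the law of the output given $F$ and the order. We measure the quality of the algorithm by
\begin{equation}
\Gamma=\lim_{\ell\to\infty}\lim_{r\to\infty}\lim_{N\to\infty}\frac1N\,\E\,D(\mu_F\|Q),\qquad D(\mu_F\|Q)=\sum_\t\mu_F(\t)\ln\frac{\mu_F(\t)}{Q(\t)}.
\end{equation}
By Jensen's inequality, the algorithm outputs a solution with probability at least $e^{-D(\mu_F\|Q)}$. Suppose $\Gamma=0$, and let $r$ and $\ell$ grow slowly enough with $N$, with $r$ large compared with $\ell$. Then, with high probability over $F$ and the order, the relative entropy is $o(N)$ and the success probability is $e^{-o(N)}$.

\subsection{The cavity equations}

Let $\M$ be the set of laws of pairs $(\eta,L)$ of probability vectors such that $\eta$ has the law in (RS1) and $\E[L\,|\,\eta]=\eta$. We think of $L$ as the marginal after some observations have been made. The law $\nu^0$ has $L=\eta$, and the law $\nu^\infty$ has $L=\delta_\t$ with $\t\sim\eta$.

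Draw all inputs independently from $\nu\in\M$. Compute $\bar A,\bar z$ from their first components and $A,z$ from their second components. Define
\begin{equation}
(U\nu)(f)=\E\left[\frac{|A|}{|\bar A|}\,f\!\left(\frac{\bar A}{|\bar A|},\frac A{|A|}\right)\right],\qquad T_\theta\nu=(1-\theta)U\nu+\theta\nu^\infty.
\label{eq_T}
\end{equation}
Under the broadcast measure, observations made in the subtrees below the root have density $|A|/|\bar A|$ with respect to the product of their separate laws. So $T_\theta^\ell\nu^0$ is the law of the root marginal before and after each variable of the first $\ell$ generations, counting the root, is revealed with probability $\theta$. The equation $\nu=T_\theta\nu$ is the cavity equation of~\cite{RTS}, averaged over the value of the root.

With $\Lambda(x)=x\ln x$, define
\begin{equation}
W(\nu_1,\dots,\nu_k)=\E\,\frac{\Lambda(z)}{\bar z},\qquad
B_\theta(\nu)=\E\,\frac{(1-\theta)\Lambda(|A|)+\theta\sum_\s\Lambda(A(\s))}{|\bar A|}-\alpha(k-1)W(\nu,\dots,\nu).
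\end{equation}
In $W$ the $i$th input has law $\nu_i$, and we extend $W$ multilinearly to differences of laws. At a fixed point, $B_\theta$ is the Bethe residual entropy of~\cite{RTS} with its edge terms eliminated.

We shall see that $\nu_\theta=\lim_\ell T_\theta^\ell\nu^0$ exists. Its entropy $\omega_0(\theta)=B_\theta(\nu_\theta)$ is the RS prediction for the true residual entropy
\begin{equation}
\omega_N(\theta)=N^{-1}\E\ln\#\{\text{solutions that agree with $\t$ on }\{i:t_i<\theta\}\},\qquad \t\sim\mu_F.
\end{equation}
We say that there is a \emph{condensed regime} if, for some $\theta$, some fixed point $\xi$ of $T_\theta$ has negative complexity $\omega_0(\theta)-B_\theta(\xi)$. Finally, $\phi(\theta)$ is the limit as $\ell\to\infty$ of the probability under $T_\theta^\ell\nu^0$ that $L$ is a point mass. For $k$-SAT this is the probability that the root is pinned or implied by unit clause propagation.

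\subsection{Results}

\begin{theorem}
\label{th_gen}
Assume (RS1) and (RS2). The function $\omega_0$ is left continuous and has right limits, its jumps are upward, and
\begin{equation}
\Gamma=\sum_{\theta\in[0,1)}\big[\omega_0(\theta+)-\omega_0(\theta)\big].
\label{eq_main}
\end{equation}
The following are equivalent: (a) $\Gamma=0$; (b) $\omega_0$ is continuous; (c) there is no condensed regime; (d) $\omega_N(\theta)\to\omega_0(\theta)$ for every $\theta$.
\end{theorem}

\begin{theorem}
\label{th_sat}
There are absolute constants $c_0>e$ and $k_0$ with the following property. For random $k$-SAT with $k\ge k_0$ and $\alpha=c\,2^k/k$, $0<c\le c_0$, the map $T_\theta$ has a unique fixed point for every $\theta\in[0,1]$, and $\Gamma=0$. On the other hand, for each fixed $c\in(e,c_0]$, the function $\phi$ is discontinuous for all sufficiently large $k$.
\end{theorem}

Uniqueness means that none of the three transition lines $\theta_-,\theta_{\rm c},\theta_+$ of~\cite{RTS} is present. Hence $\alpha_*\ge c_02^k/k$.

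\section{Analysis of the decimation for a general CSP}
\label{sec_gen}

\subsection{Order and continuity}

The set $\M$ is convex and weakly compact. Write $\nu\preceq\nu'$ if the two laws have a coupling with the same $\eta$ and $\E[L'\,|\,\eta,L]=L$. By Strassen's theorem~\cite{Strassen}, this holds if and only if $\nu(f)\le\nu'(f)$ for every bounded continuous $f$ that is convex in $L$. This is a closed partial order, with least element $\nu^0$ and greatest element $\nu^\infty$. Monotone sequences therefore converge.

The vector $A$ is linear in each input, and the homogeneous extension of a convex function is convex. So $U$ maps $\M$ to itself, and by Jensen's inequality it is increasing. Hence $T_\theta\nu$ is increasing in both $\theta$ and $\nu$.

Given the first components of the inputs, $|A|/|\bar A|$ and $z/\bar z$ have mean one and are at most $|\X|/|\bar A|$ and $1/\bar z$. The laws of $|\bar A|$ and $\bar z$ do not depend on $\nu$. Their logarithms are integrable, since each is at least the product of $\min_\s\eta(\s)$ over the inputs. Thus the event that $|\bar A|$ or $\bar z$ is small, or that the number of constraints is large, contributes little to $U$ and $B_\theta$, uniformly in $\nu$. Outside this event the integrands are bounded and continuous. It follows that $T_\theta\nu$ and $B_\theta(\nu)$ are jointly continuous.

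Consequently $T_\theta^\ell\nu^0$ increases to the least fixed point $\nu_\theta$, which is increasing in $\theta$. Its one-sided limits $\nu_{\theta\pm}$ are fixed points of $T_\theta$, and $\nu_{\theta-}=\nu_\theta$ by minimality. In the same way $T_\theta^\ell\nu^\infty$ decreases to the greatest fixed point $\nu^\theta$, which is increasing and right continuous in $\theta$.

Let $h(\nu)$ be the mean Shannon entropy of $L$ under $U\nu$. It is continuous and decreasing in $\nu$. We abbreviate $h(\theta)=h(\nu_\theta)$. The definitions give
\begin{equation}
\partial_\theta B_\theta(\nu)=-h(\nu),\qquad \omega_0(0)=s,\qquad \omega_0(1)=B_1(\nu^\infty)=0.
\label{eq_dtheta}
\end{equation}

\subsection{The Bethe entropy along increasing orbits}

\begin{lemma}
\label{le_flow}
Let $\Delta=\nu'-\nu$ and $\nu^{(t)}=\nu+t\Delta$. Then
\begin{equation}
\frac{\dd}{\dd t}B_\theta(\nu^{(t)})=\alpha k(k-1)\,W\big(\Delta,\;T_\theta\nu^{(t)}-\nu^{(t)},\;\nu^{(t)},\dots,\nu^{(t)}\big).
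\label{eq_dB}
\end{equation}
If $\nu\preceq\nu'$ and $\xi\preceq\xi'$, then $W(\nu'-\nu,\xi'-\xi,\nu_3,\dots,\nu_k)\ge0$ for all $\nu_3,\dots,\nu_k\in\M$. If $\nu\preceq T_\theta\nu$, then $B_\theta$ is nondecreasing along the orbit of $\nu$.
\end{lemma}

\begin{proof}
The derivative of the Poisson expectation in $B_\theta$ is $\alpha k(k-1)$ times the expectation with one extra constraint, one of whose inputs is integrated against $\Delta$. The extra constraint multiplies $|A|$ by $z$ and $|\bar A|$ by $\bar z$, with $A/|A|$ and $\bar A/|\bar A|$ as the remaining input.

We have $\Lambda(|A|z)=z\Lambda(|A|)+|A|\Lambda(z)$. The first term is linear in the $L$ of the $\Delta$ input, so it integrates to zero. The second gives $W(\Delta,U\nu^{(t)},\nu^{(t)},\dots)$. The same computation for $\sum_\s\Lambda(A(\s))$ gives $W(\Delta,\nu^\infty,\nu^{(t)},\dots)$. Subtracting the derivative of the last term of $B_\theta$ proves (\ref{eq_dB}).

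For the sign, couple the two ordered pairs independently. Let $z_{ij}$ be the value of $z$ with the first input at level $i\in\{0,1\}$ and the second at level $j$. The martingale property and $\ln x\ge1-1/x$ give
\begin{equation}
W(\nu'-\nu,\xi'-\xi,\dots)=\E\left[\frac{z_{11}}{\bar z}\ln\frac{z_{11}z_{00}}{z_{10}z_{01}}\right]\ge\E\left[\frac1{\bar z}\Big(z_{11}-\frac{z_{10}z_{01}}{z_{00}}\Big)\right]=0.
\end{equation}
Here the event $z_{00}=0$, on which all four values vanish, is omitted.

Finally take $\nu'=T_\theta\nu\succeq\nu$. Then $T_\theta\nu^{(t)}\succeq T_\theta\nu\succeq\nu^{(t)}$, so (\ref{eq_dB}) is nonnegative. The same argument applies at each later step of the orbit.
\end{proof}

\subsection{The area formula}

\begin{lemma}
\label{le_area}
The function $G(\theta)=\omega_0(\theta)-s+\int_0^\theta h$ is nondecreasing, and $G(1)$ is the sum of its jumps.
\end{lemma}

\begin{proof}
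For $\theta<\theta'$ put $\beta=B_{\theta'}(\nu_{\theta'})-B_{\theta'}(\nu_\theta)$. By (\ref{eq_dtheta}),
\begin{equation}
G(\theta')-G(\theta)=\beta-\int_\theta^{\theta'}\big(h(\theta)-h(x)\big)\dd x.
\label{eq_inc}
\end{equation}
Since $h$ is monotone, the integrals in (\ref{eq_inc}) have a vanishing sum over a partition whose mesh tends to zero. The orbit of $\nu_\theta$ under $T_{\theta'}$ increases to $\nu_{\theta'}$, so $\beta\ge0$ by Lemma~\ref{le_flow}. Hence $G$ is nondecreasing.

For an upper bound on $\beta$, use the segment from $\nu_\theta$ to $\nu_{\theta'}$. On it $T_{\theta'}\nu^{(t)}\preceq\nu_{\theta'}$, so Lemma~\ref{le_flow} gives
\begin{equation}
\beta\le\alpha k(k-1)\sup_tW(\Delta,\Delta,\nu^{(t)},\dots,\nu^{(t)}).
\end{equation}
Up to a constant, $W=\E\Lambda(x)$ with $x=z/\bar z$. For $\delta\in(0,1)$ split $\Lambda(x)=g_1+g_2$, where $g_1=\Lambda(x+\delta)$ if $\bar z\ge\delta$ and $g_1=0$ otherwise. Both parts are convex in $x$.

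The function $g_1$ has bounded fourth derivatives in the inputs. Expand it to second order in each of the first two inputs; the linear terms have mean zero. Its contribution to $W(\Delta,\Delta,\dots)$ is thus at most $C_\delta(V(\theta')-V(\theta))^2$, where $V(\theta)=\nu_\theta(\|L\|_2^2)$ is nondecreasing and at most one.

The expectation of $g_2$ is increasing in the law of each input. Its contribution is therefore at most $M_\delta(\theta')-M_\delta(\theta)$, where $M_\delta(\theta)=\E g_2$ with all inputs drawn from $\nu_\theta$. Since $\Lambda(x+\delta)-\Lambda(x)\ge\Lambda(\delta)$ and $x\le1/\bar z$,
\begin{equation}
M_\delta(1)-M_\delta(0)\le\Lambda(1+\delta)-\Lambda(\delta)+\E[\ln(1/\bar z);\,\bar z<\delta].
\end{equation}
The right side tends to zero with $\delta$.

Fix $\ve>0$ and enclose the finitely many jumps of $V$ of size at least $\ve$ in short intervals. Partition the rest of $[0,1]$ finely, so that $V$ increases by at most $2\ve$ on each piece. Sum (\ref{eq_inc}) over the pieces and shrink the short intervals. This shows that $G(1)$ exceeds the sum of the jumps of $G$ by at most $\alpha k(k-1)[2\ve C_\delta+M_\delta(1)-M_\delta(0)]$. Let $\ve\to0$ and then $\delta\to0$.
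\end{proof}

\subsection{Proof of Theorem~\ref{th_gen}}

For a solution $\t$ we have $Q(\t)=\prod_ib_i(\t_i)$, where $b_i$ is computed with the earlier variables set to $\t$. Therefore
\begin{equation}
N^{-1}\E D(\mu_F\|Q)=\E[-\ln b_1(\t_1)]-N^{-1}\E\ln Z.
\end{equation}
The number $b_1(\t_1)$ is a root marginal of the uniform measure on the solutions of a computation tree of depth $\ell+r+1$, with some variables pinned. The lift of $\t$ is one of these solutions. So $-\ln b_1(\t_1)$ is at most $\ln|\X|$ times the size of that tree, which has a second moment bounded uniformly in $N$. By (RS2), the expectation given $t_1=\theta$ converges to its value on the random tree.

On the tree, replace the stored messages at depth $\ell+1$ by their limits $\eta_j$. This changes $\ln b_1(\t_1)$ by at most $2\sum_j\|\ln\eta_j^{(r)}-\ln\eta_j\|_\infty$, whose mean tends to zero by (RS1). After the replacement $b_1$ is an exact conditional marginal, and $\E[-\ln b_1(\t_1)]=h(T_\theta^\ell\nu^0)$. This tends to $h(\theta)$ as $\ell\to\infty$. Hence $\Gamma=\int_0^1h-s=G(1)$. Lemma~\ref{le_area} now gives (\ref{eq_main}) and the equivalence of (a) and (b).

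Since $\nu_{\theta+}$ is a fixed point of $T_\theta$ with entropy $\omega_0(\theta+)$, (c) implies (b). Conversely, assume (b), so that $\omega_0(\theta)=\int_\theta^1h$. Let $\xi_0$ be a fixed point of $T_\theta$, and take a partition $\theta=\theta_0<\dots<\theta_m=1$. Let $\xi_{i+1}$ be the limit of the increasing orbit of $\xi_i$ under $T_{\theta_{i+1}}$. Since $\xi_i\succeq\nu_{\theta_i}$, Lemma~\ref{le_flow} and (\ref{eq_dtheta}) give
\begin{equation}
B_{\theta_{i+1}}(\xi_{i+1})\ge B_{\theta_i}(\xi_i)-(\theta_{i+1}-\theta_i)h(\theta_i).
\end{equation}
Summing and refining the partition gives $0\ge B_\theta(\xi_0)-\omega_0(\theta)$, which is (c).

By the chain rule, $\omega_N(\theta)=\int_\theta^1h_N$. Here $h_N(\theta)\le\ln|\X|$ is the conditional entropy of $\t_1$ given $F$ and the other variables with labels below $\theta$. The functions $\omega_N$ are thus uniformly Lipschitz, and (d) implies (b). A conditional entropy is at most the logarithmic loss of any estimator, so $\limsup_Nh_N(\theta)\le h(\theta)$ by the computation above. Under (a) we also have $\int_0^1h_N\to s=\int_0^1h$. So $h_N\to h$ in $L^1$, which gives (d). \qed

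\section{Application to random $k$-SAT}
\label{sec_sat}

Let $d=\alpha k=c\,2^k$ with $c\le3$, and let $k$ be large. All terms $o_k(1)$ are uniform in $c$, in $\theta$ and in the laws involved.

\subsection{BP equations and the undecimated formula}

We identify an input with the pair $(\eta,p)$ of probabilities that its literal is false, and write $q=1-p$. All laws below are symmetric under $(\eta,p)\mapsto(1-\eta,1-p)$. A clause carries the products $\bar S=\prod\eta_i$ and $S=\prod p_i$ over its $k-1$ inputs. The two entries $A_\pm$ of $A$ are independent. Each is a product of factors $1-S$ over Poisson$(d/2)$ clauses, and $\E A_\pm=e^{-c}$.

\begin{lemma}
\label{le_rs}
Conditions (RS1) and (RS2) hold. Moreover $\E\eta^j\le0.78/j$ for all $j\ge2$, and so $\sum_{j\ge2}(\E\eta^j)^{k-2}\le2\cdot0.39^{k-2}$.
\end{lemma}

\begin{proof}
Let $\lambda_r$ be the log-odds of $\eta^{(r)}$. We show by induction that $\E e^{\lambda_r}\le1.1$, starting from $\lambda_0=0$. The inequality $x^j\le1/(ej(1-x))$ gives $\E(\eta^{(r)})^j\le2.1/(ej)\le0.78/j$. Hence
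\begin{equation}
\E e^{\lambda_{r+1}}=\exp\Big[\frac d2\sum_{j\ge2}\big(\E(\eta^{(r)})^j\big)^{k-1}\Big]\le\exp\big[d\cdot0.39^{k-1}\big]\le1.1.
\end{equation}
The derivative of $-\ln(1-\prod\eta_i)$ in the log-odds of $\eta_i$ is at most $\prod_{j\ne i}\eta_j$. Since the signs of the clauses are independent and symmetric,
\begin{equation}
\E(\lambda_{r+1}-\lambda_r)^2\le d(k-1)^2\,0.39^{k-2}\,\E(\lambda_r-\lambda_{r-1})^2.
\end{equation}
The prefactor is $o_k(1)$, so $\lambda_r$ converges in $L^2$. This proves (RS1) and the moment bounds.

Condition (RS2) is a result of He, Li and Yang~\cite[Theorems 1.1(i) and 1.3]{HLY}. For all large $k$, and every fixed density below a threshold $2^k\ln2-\frac32\ln2+o_k(1)$, they prove that $N^{-1}\ln Z$ converges in probability to the Bethe entropy of this fixed point. They also prove local convergence of the formula marked by a uniform solution to the marked BP tree.
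\end{proof}

\subsection{Soft messages and the avalanche}

For $n\ge2$ put $H_n(p)=1-p^n-q^n$, which increases with $n$. We write $H_n(\nu)$ for its mean under $\nu$.

\begin{lemma}
\label{le_soft}
There are absolute constants $b,\delta>0$ with the following properties. Let $P$ be the law of $p$ under $U\nu$.

(i) $H_2(P)\ge b$.

(ii) $P(0<p<1)=\exp(-c\varphi^{k-1})+o_k(1)$, where $\varphi=\nu(p\in\{0,1\})$.

(iii) Let $I=\{p:\delta<|p-\frac12|<\frac12-\delta\}$. If $\nu=T_\theta\nu$, $c\ge2$ and $\frac14\le(k-2)(1-\theta)\le4/b$, then $P(I)\ge\delta$.
\end{lemma}

\begin{proof}
Define $\hat P$ by replacing the denominator $|\bar A|$ of the weight in (\ref{eq_T}) by its mean $2e^{-c}$. By Lemma~\ref{le_rs}, its total variation distance from $P$ is at most
\begin{equation}
\E\left|1-\frac{|\bar A|}{\E|\bar A|}\right|\le\Big(\exp\big[\tfrac d2(\E\eta^2)^{k-1}\big]-1\Big)^{1/2}=o_k(1).
\end{equation}
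We have $\hat P(0<p<1)=\Pr(A_->0)=\exp[-\frac d2(\varphi/2)^{k-1}]$, which proves (ii).

The formula for the expectation of a product over a Poisson process gives, for real $y$,
\begin{equation}
\int2\sqrt{pq}\,\cos\Big(y\ln\frac pq\Big)\dd\hat P=\exp\Big(-\frac d2\,\E\Big[2-S-2\sqrt{1-S}\,\cos\big(y\ln(1-S)\big)\Big]\Big).
\label{eq_mellin}
\end{equation}
At $y=0$ the bracket is $(1-\sqrt{1-S})^2\le S$, so the integral is at least $e^{-c}$. By the Cauchy--Schwarz inequality, (i) holds with $b=e^{-6}/3$.

Subtracting the case $y=1$ of (\ref{eq_mellin}) from the case $y=0$ gives
\begin{equation}
\int2\sqrt{pq}\Big(1-\cos\ln\frac pq\Big)\dd\hat P\ge e^{-3}\Big(1-\exp\big(-d\,\E\big[\sqrt{1-S}\,(1-\cos\ln(1-S))\big]\big)\Big).
\label{eq_bias}
\end{equation}
Under the hypotheses of (iii), consider the event that one input is unpinned and the other $k-2$ are pinned to false. Its probability times $d$ is $4c(k-1)(1-\theta)\theta^{k-2}$, which is bounded below by a positive absolute constant. On this event $S$ has law $P$. By (i) and symmetry, $P([b/4,1/2])\ge b/2$. So (\ref{eq_bias}) is bounded below by a positive absolute constant. Its integrand is continuous and vanishes at $0$, $\frac12$ and $1$, which proves (iii).
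\end{proof}

This already gives the last assertion of Theorem~\ref{th_sat}. Apply (ii) to $T_\theta^\ell\nu^0$ and let $\ell\to\infty$:
\begin{equation}
1-\phi(\theta)=(1-\theta)\big[\exp(-c\,\phi(\theta)^{k-1})+o_k(1)\big].
\end{equation}
For fixed $v>0$, the equality $\phi(\theta)=1-v/k$ therefore forces $k(1-\theta)=v\exp(ce^{-v})+o_k(1)$. When $c>e$ the function $v\exp(ce^{-v})$ has a negative derivative at $v=1$, so it is larger at $1$ than at some $v'>1$. The function $\phi$ is nondecreasing from $0$ to $1$. For large $k$ it cannot take both values $1-1/k$ and $1-v'/k$, because it would take the larger one first. Hence it is discontinuous.

\subsection{The linearized equations}

Adding a clause changes $p$ to $p'=p(1-S)/(1-pS)$ and multiplies $|A|$ by $1-pS$. Define
\begin{equation}
G_{m,p}(S)=(1-pS)\big(1-H_m(p')\big)=\frac{q^m+p^m(1-S)^m}{(1-pS)^{m-1}}.
\end{equation}
This is the perspective of a convex function composed with an affine map, so it is convex on $[0,1]$. For $m,n\ge2$ put
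\begin{equation}
w_n=\frac1{n(n-1)},\qquad K_{mn}(p)=w_m\,[S^n]\big(G_{m,p}+G_{m,q}\big),
\end{equation}
where $[S^n]$ extracts a Taylor coefficient. Note that $K(0)=K(1)=0$.

\begin{lemma}
\label{le_lin}
Let $\nu'\preceq\nu''$, $\Delta_n=H_n(\nu')-H_n(\nu'')$ and $\nu^{(t)}=(1-t)\nu'+t\nu''$. Let $P_t$ be the law of $p$ under $U\nu^{(t)}$. Then
\begin{equation}
-w_m\frac{\dd}{\dd t}H_m(P_t)\le\int\sum_nK_{mn}(p)\,y_n^t\;P_t(\dd p),
\end{equation}
for numbers $y_n^t$ that do not depend on $m$ and satisfy
\begin{equation}
0\le y_n^t\le\big[c(k-1)(1-H_n(\nu^{(t)}))^{k-2}+o_k(1)\big]\Delta_n.
\end{equation}
\end{lemma}

\begin{proof}
Differentiate the Poisson expectation as in Lemma~\ref{le_flow}. This shows that $-\frac{\dd}{\dd t}H_m(P_t)$ is $d(k-1)$ times the integral of $G_{m,p}(S)/(1-\eta\bar S)$. Here $(\eta,p)$ has law $U\nu^{(t)}$, the first input of the clause is integrated against $\nu''-\nu'$, and the other $k-2$ inputs have law $\nu^{(t)}$.

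Fix everything except $p_1$. By convexity, the integral of $G_{m,p}(S)$ against $\nu''-\nu'$, conditionally on $\eta_1$, is nonnegative. We may therefore replace $1/(1-\eta\bar S)$ by the larger factor $\Omega=1/(1-\prod_{i=2}^{k-1}\eta_i)$.

Now symmetrize in $p$ and expand in $S$. The terms of degree at most one vanish, and $\int p_1^n\,\dd(\nu''-\nu')=\Delta_n/2\ge0$. We obtain the inequality with
\begin{equation}
y_n^t=\frac d4(k-1)\,\Delta_n\,\E\Big[\Omega\prod_{i=2}^{k-1}p_i^n\Big]=\frac d4(k-1)\,\Delta_n\sum_{j\ge0}\big(\E\,\eta^jp^n\big)^{k-2}.
\end{equation}
The term $j=0$ is the main term, because $\E p^n=(1-H_n(\nu^{(t)}))/2$. For $j\ge1$ we use $\E\eta^jp^n\le\E\eta^jp=\E\eta^{j+1}$. By Lemma~\ref{le_rs} these terms contribute $O(k\,0.78^k)\Delta_n$.
\end{proof}

We say that a sequence $(Q_n)$ \emph{dominates} $K(p)$ if, for every finitely supported real sequence $y$,
\begin{equation}
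\Big|\sum_{m,n}K_{mn}(p)y_my_n\Big|\le\sum_nw_nQ_ny_n^2.
\end{equation}
Convex combinations of dominating sequences are dominating. The first bound in the next lemma is the source of the constant $e$. The other two give the strict improvement.

\begin{lemma}
\label{le_dom}
The matrix $K(p)$ is symmetric. Put $K^+_{mn}=(p^mq^n+p^nq^m)(m+n-2)!/(m!\,n!)$. Each of the following sequences dominates $K(p)$:

(A) $Q_n=H_n(p)$;

(B) $Q_n=\sqrt{pq}\,(2+p^{n-1/2}+q^{n-1/2})$, which is at most $3\sqrt{pq}$;

(C) for any fixed $j\ge2$, $Q_j=2H_j(p)$ and $Q_n=H_n(p)-K^+_{nj}/(2w_n)$ for $n\ne j$.
\end{lemma}

\begin{proof}
Take $0<p<1$. Splitting the numerator of $G_{m,p}$ gives $K(p)=K^++K^\circ(p)+K^\circ(q)$, where
\begin{equation}
K^\circ_{mn}(p)=w_m\,[S^n]\,\frac{p^m(1-S)^m}{(1-pS)^{m-1}}.
\end{equation}
The entries of $K^\circ$ oscillate in sign. The Appendix shows that $K^\circ(p)$ is symmetric and is dominated by each of the sequences
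\begin{equation}
(n-1)\,q\,p^n\qquad\text{and}\qquad\sqrt q\,p^n.
\label{eq_osc}
\end{equation}

The entries of $K^+$ are positive. By the Schur test, for any positive sequence $(v_n)$, it is dominated by the sequence with $m$th term $\sum_nK^+_{mn}v_n/(w_mv_m)$. Let $X$ be negative binomial, with $\Pr(X=n)=\binom{m+n-2}np^nq^{m-1}$ and mean $(m-1)p/q$. Let $X'$ be the same with $p$ and $q$ exchanged. Then
\begin{equation}
w_m^{-1}\sum_{n\ge2}K^+_{mn}v_n=q\,\E[v_X;X\ge2]+p\,\E[v_{X'};X'\ge2].
\end{equation}
For $v_n=1$ this equals $H_m(p)-(m-1)(qp^m+pq^m)$. Adding the first bound of (\ref{eq_osc}) for $p$ and for $q$ gives (A). Changing $v_j$ to $\frac12$ gives (C) in the same way. For $v_n=\sqrt n$, Jensen's inequality bounds the sum by $2\sqrt{pq\,m}$. Adding the second bound of (\ref{eq_osc}) gives (B).
\end{proof}

\subsection{Local contraction}

\begin{lemma}
\label{le_contr}
There is an absolute constant $c_0\in(e,3)$ such that the following holds for large $k$ and $c\le c_0$. Let $\nu=T_\theta\nu$. Suppose that $\theta'$ is close enough to $\theta$, that $\nu'\preceq\nu''$ are close enough to $\nu$ in the weak topology, and that
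\begin{equation}
H_n(\nu')-H_n(\nu'')\le H_n(T_{\theta'}\nu')-H_n(T_{\theta'}\nu'')\qquad\text{for all }n\ge2.
\label{eq_expand}
\end{equation}
Then $\nu'=\nu''$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $p$ under $U\nu$, and put $x_n=(k-2)H_n(\nu)=(k-2)(1-\theta)H_n(P)$. Since $H_3=\frac32H_2$, the numbers $x_2$ and $x_3$ cannot both be near $1$. Precisely, the maximum over $x$ of $\min(xe^{1-x},\frac32xe^{1-3x/2})$ is attained at $x=2\ln\frac32$ and is less than $0.98$. Choose $j\in\{2,3\}$ with $x_je^{1-x_j}\le0.98$.

\emph{Choice of the dominating sequence.} Let $I$ be as in Lemma~\ref{le_soft}. Uniformly for $p\in I$, the sequence (A) tends to $1$ and the sequence (B) tends to $2\sqrt{pq}\le\sqrt{1-4\delta^2}$. So (B) is smaller than (A) by a fixed amount for all $n$ beyond some absolute $n_0$. For $n\le n_0$ with $n\ne j$, (C) is smaller than (A) by a fixed amount.

For $p\in I$, give weight $1/200$ to (C), a sufficiently small absolute weight to (B), and the remaining weight to (A). We obtain a dominating sequence and an absolute constant $g\in(0,1)$ with
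\begin{equation}
Q_j(p)\le1.01\,H_j(p),\qquad Q_n(p)\le H_n(p)-g\quad(n\ne j).
\end{equation}
Let $\ve>0$ be small. For $pq<\ve$ take $Q_n(p)=3\sqrt\ve$, which dominates by (B). For all remaining $p$ take (A).

\emph{Uniformity in $n$.} Let $\chi$ be a continuous function with values in $[0,1]$, equal to $0$ for $pq\le\ve/2$ and to $1$ for $pq\ge\ve$. The functions $\chi H_n$ are equicontinuous, so their integrals are weakly continuous uniformly in $n$. Also $\nu(H_n(1-\chi))\le\nu(0<pq<\ve)$, which tends to zero with $\ve$.

Use the notation of Lemma~\ref{le_lin}, and put $Q_n^t=\int Q_n\,\dd P_t$. Recall that $U$ is continuous and $I$ is open. For fixed $k$ and $\nu$, we choose first $\ve$ and then the neighbourhood so that, for all $n$ and $t$,
\begin{equation}
H_n(\nu^{(t)})\ge H_n(\nu)-k^{-3},\qquad Q_n^t\le\kappa_nH_n(P)+k^{-3},\qquad|\theta'-\theta|\le k^{-3}.
\end{equation}
Here $\kappa_j=1.01$, and $\kappa_n=1-gP(I)$ for $n\ne j$. By Lemma~\ref{le_lin} we then have $0\le y_n^t\le a_n\Delta_n$, where
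\begin{equation}
a_n=c(k-1)(1-H_n(\nu))^{k-2}+\ve_k
\end{equation}
for a suitable positive sequence $\ve_k\to0$. It follows that
\begin{equation}
(1-\theta')\,a_nQ_n^t\le\frac ce\,\kappa_n\,x_ne^{1-x_n}+o_k(1).
\label{eq_rate}
\end{equation}

\emph{The rate is below one.} In the range of Lemma~\ref{le_soft}(iii), we have $\kappa_nx_ne^{1-x_n}\le\max(0.99,1-g\delta)$ for every $n$. Choose $c_0\in(e,3)$ with $c_0\max(0.99,1-g\delta)<e$. Outside that range, either $c<2$, or all $x_n\le\frac14$, or all $x_n\ge4$ by Lemma~\ref{le_soft}(i). In these cases the main term of (\ref{eq_rate}) is at most $\frac34$. So for large $k$ the left side of (\ref{eq_rate}) is at most an absolute constant $\kappa<1$.

\emph{Conclusion.} By (\ref{eq_expand}) and Lemma~\ref{le_lin},
\begin{equation}
w_m\Delta_m\le(1-\theta')\int_0^1\dd t\int\sum_nK_{mn}(p)\,y_n^t\;P_t(\dd p).
\end{equation}
By polarization, domination implies $\sum K_{mn}y'_my_n\le\frac12\sum w_nQ_n(y_n'^2+y_n^2)$. This extends to bounded $y$ when $y'$ has finite support, because each row of $K(p)$ is absolutely summable. Apply it with $y=y^t$, and with $y'_m=a_m\Delta_m$ for $m\le M$ and zero otherwise. Letting $M\to\infty$ gives
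\begin{equation}
\sum_nw_na_n\Delta_n^2\le(1-\theta')\int_0^1\dd t\sum_nw_nQ_n^ta_n^2\Delta_n^2\le\kappa\sum_nw_na_n\Delta_n^2.
\end{equation}
The sum is finite, so $\Delta_2=0$. The two ends of the martingale coupling then have the same second moment, and $\nu'=\nu''$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_sat}}

We first show that the least fixed point $\nu_\theta$ is right continuous, by an argument familiar from monotone dynamics~\cite{DH}. Suppose that $\nu_{\theta+}\ne\nu_\theta$. Take a small closed ball around $\nu_\theta$, in a metric for the weak topology, that excludes $\nu_{\theta+}$. For $\theta'$ slightly above $\theta$, the orbit of $\nu_\theta$ under $T_{\theta'}$ increases to $\nu_{\theta'}$ and so leaves the ball.

Take the last point before the first exit, and let $\xi$ be a subsequential limit of these points as $\theta'\downarrow\theta$. Then $\xi$ lies in the ball and $\nu_\theta\preceq\xi\preceq T_\theta\xi$. The point $T_\theta\xi$ is not in the open ball, so $\xi\ne\nu_\theta$. The pair $(\nu_\theta,\xi)$ satisfies (\ref{eq_expand}) with $\theta'=\theta$, contradicting Lemma~\ref{le_contr}.

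The same argument with the order reversed shows that the greatest fixed point $\nu^\theta$ is left continuous. Both curves are therefore continuous, and the set $\{\theta:\nu_\theta=\nu^\theta\}$ is closed. It is also open, by Lemma~\ref{le_contr} applied to the pair $(\nu_{\theta'},\nu^{\theta'})$, which satisfies (\ref{eq_expand}) with equality. It contains $\theta=1$, so it is all of $[0,1]$.

Every fixed point lies between $\nu_\theta$ and $\nu^\theta$, which proves uniqueness. Hence there is no condensed regime, and Lemma~\ref{le_rs} and Theorem~\ref{th_gen} give $\Gamma=0$. The discontinuity of $\phi$ was proved after Lemma~\ref{le_soft}. \qed

\section{Conclusions}
\label{sec_conclu}

For replica symmetric ensembles, and with BP started from the undecimated messages, the relative entropy per variable of decimation is the sum of the jumps of the Bethe entropy. It vanishes exactly when there is no condensed regime. For $k$-SAT with large $k$, condensation begins later than the avalanche by a factor bounded away from one. The numerical values in~\cite{RTS} already point this way: they give $\alpha_*/\alpha'_*\approx1.12$ for $k=4$ and $1.14$ for $k=5$.

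Our notion of success is weaker than the one used in the simulations of~\cite{RTS}. We obtain a success probability $e^{-o(N)}$, and we do not show that it is bounded away from zero. Nor does $\Gamma>0$ exclude that the algorithm finds atypical solutions. Whichever notion is used, Theorem~\ref{th_sat} shows that the algorithmic threshold cannot be asymptotic both to $\alpha_*$ and to $e\,2^k/k$. It remains open to find the true asymptotics of $\alpha_*$, since our $c_0$ is not optimized, and to treat $k$-SAT with BP restarted from uniform messages.

\appendix

\section{Details on the oscillating part of the linearized equations}

We prove the symmetry of $K^\circ(p)$ and the two bounds (\ref{eq_osc}), for $0<p<1$. Call a function of two variables negligible if it is a sum of terms that are each affine in one of the variables. Using $\sum_{m\ge2}w_mx^m=\Lambda(1-x)+x$, we find that
\begin{equation}
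\sum_{m\ge2}w_mS'^m\frac{p^m(1-S)^m}{(1-pS)^{m-1}}=\Lambda(J)+\text{negligible},\qquad J=1-pS-pS'+pSS'.
\end{equation}
So $K^\circ_{mn}=[S^nS'^m]\Lambda(J)$, which is symmetric.

For finitely supported $y$, let $Y$ be the linear functional on power series with $Y(S^n)=y_n$ for $n\ge2$ and $Y(1)=Y(S)=0$. Then $Y\otimes Y$ annihilates negligible functions, and $\sum K^\circ_{mn}y_my_n=(Y\otimes Y)\Lambda(J)$.

Put $x=\sqrt p\,S$. Define $\rho\in(0,1)$ by $\sqrt p=2\rho/(1+\rho^2)$, so that $\sqrt q=(1-\rho^2)/(1+\rho^2)$. In the variable $\zeta=(x-\rho)/(1-\rho x)$, direct substitution gives
\begin{equation}
1-xx'=\frac{(1-\rho^2)(1-\zeta\zeta')}{(1+\rho\zeta)(1+\rho\zeta')},\qquad J=\frac{q(1+\rho^2)(1+\zeta\zeta')}{(1+\rho\zeta)(1+\rho\zeta')}.
\end{equation}
Let $e_j=Y(\zeta^j/(1+\rho\zeta))$. The functions with $j=0,1$ are affine in $x$, so $e_0=e_1=0$. Also $Y(\zeta^j)=e_j+\rho e_{j+1}$. The functional $Y$ involves finitely many derivatives at the point $\zeta=-\rho$, so the series below converge geometrically.

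Apply $Y\otimes Y$ to $\Lambda(J)$, to $\Lambda(1-xx')$ and to $-\ln(1-xx')$, discarding negligible terms. This gives
\begin{align}
\sum_{m,n}K^\circ_{mn}y_my_n&=q(1+\rho^2)\sum_{j\ge2}(-1)^jw_je_j^2,\label{eq_a1}\\
\sum_nw_np^ny_n^2&=(1-\rho^2)\sum_{j\ge2}w_je_j^2,\label{eq_a2}\\
\sum_n\frac{p^n}ny_n^2&=\sum_{j\ge1}\frac{(e_j+\rho e_{j+1})^2}j.\label{eq_a3}
\end{align}
Since $q(1+\rho^2)/(1-\rho^2)=\sqrt q$, Eqs.~(\ref{eq_a1}) and (\ref{eq_a2}) give the second bound of (\ref{eq_osc}).

For the first bound, let $\epsilon=\pm1$. Comparing the coefficients of $e_j^2$ and of $e_je_{j+1}$ shows that
\begin{multline}
\sum_{j\ge1}\frac{(e_j+\rho e_{j+1})^2}j-\epsilon(1+\rho^2)\sum_{j\ge2}(-1)^jw_je_j^2\\
=\sum_{\substack{j\ge1\\(-1)^j=\epsilon}}\frac{(\rho e_j+e_{j+1})^2}j+\sum_{\substack{j\ge2\\(-1)^j=-\epsilon}}\frac{\big((j+1)\rho e_j+(j-1)e_{j+1}\big)^2}{j(j^2-1)}.
\end{multline}
The right side is nonnegative for both signs. By (\ref{eq_a1}) and (\ref{eq_a3}), we conclude that
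\begin{equation}
\Big|\sum_{m,n}K^\circ_{mn}y_my_n\Big|\le q\sum_n\frac{p^n}ny_n^2=\sum_nw_n(n-1)\,q\,p^ny_n^2.
\end{equation}

\end{document}
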